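\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\dn}{\partial_{\mathbf n}}

\title[Sampling complexity of state constrained boundary control]{The sampling complexity of elliptic boundary control problems with pointwise state constraints in energy spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} We study Dirichlet and Neumann boundary control problems with energy regularization and a pointwise state bound $y_b$ on a convex polygon or polyhedron in $\mathbb R^d$. Let $y_b$ range over the positive continuous functions in the unit ball of $W^{r,p}$, $2\le p\le\infty$, and let the target and the source range over the unit ball of $L^2$. We prove that the smallest worst-case $H^1$ error of the state attainable from $n$ adaptively chosen linear functionals of $y_b$, or from $n$ randomly chosen point values, has the exact order $n^{-\sigma/2}$, where $\sigma=\max\{r/d-1/p,0\}$. Up to logarithms, the lower bound also holds in the $L^2$-norm, with uniformly smooth targets and a constraint that is inactive near the boundary. For $H^2$ bounds, accuracy $\varepsilon$ requires of the order of $\varepsilon^{-4}$ functionals in two dimensions and $\varepsilon^{-12}$ in three, while $\varepsilon^{-d}$ suffice for distributed control. For $H^2$ bounds, $H^2$ states and quasi-uniform meshes, the finite element method of Gong and Tan has the exact worst-case order $h^{1-d/4}$, and it is therefore optimal.

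{\bf Keywords:} optimal control problem, boundary control, pointwise state constraints, energy space, lower bound, information-based complexity, finite element

{\bf Subject Classification:} 49J20, 49K40, 65N15, 65N30, 65Y20.

\section{Introduction}

Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded convex polygon or polyhedron with boundary $\Gamma$, and fix $\alpha>0$. We are concerned with the problem
\begin{equation}\label{OCP}
\min_{u\in U}\ \frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2|u|_U^2\qquad\mbox{subject to}\quad y\le y_b\ \mbox{ in }\Omega,
\end{equation}
where the state $y$ and the control $u$ are related by one of the equations
\begin{align}
-\Delta y&=f\ \mbox{ in }\Omega,& y&=u\ \mbox{ on }\Gamma,& U&=H^{1/2}(\Gamma),\label{Dir}\\
-\Delta y+y&=f\ \mbox{ in }\Omega,& \dn y&=u\ \mbox{ on }\Gamma,& U&=H^{-1/2}(\Gamma).\label{Neu}
\end{align}
Here $|u|_U^2$ is the energy of the solution with boundary datum $u$ and zero source.

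Energy regularizations of boundary controls were analyzed in \cite{OPS,Winkler} for \eqref{Dir} and in \cite{ASW} for \eqref{Neu}. Gong and Tan \cite{GT} added the state constraint, wrote \eqref{OCP} as a second order variational inequality for the state, and discretized it by linear elements. For the corresponding distributed problem, with $U=H^{-1}(\Omega)$, they proved the order $h$ in $H^1(\Omega)$ when the bound and the state belong to $H^2(\Omega)$ \cite[Theorem 4.1]{GT}; see also \cite{GLS}. For boundary controls they observed the order $h$ in $H^1(\Omega)$ and the order $h^2$ in $L^2(\Omega)$ in experiments with constant bounds, and they left the error analysis open. A state-based method for \eqref{Dir} was studied further in \cite{LLSY}, with error estimates for the unconstrained problem and a discussion of box constraints.

Error estimates for state constrained problems often contain the square root of a maximum norm error. We refer to \cite{DH,Meyer} for distributed controls and to \cite{KMR,MN} for boundary controls in $L^2(\Gamma)$ with interior constraints. For finitely many controls, the order $h|\log h|^{1/2}$ is proved in \cite{MNT}, and it improves to $h^2|\log h|$ under assumptions on the active set. The square root reflects the classical H\"older continuity of a projection with respect to the convex set \cite{Daniel}. These works analyze particular discretizations. They leave open whether the loss can be avoided by adaptive meshes, elements of higher degree or a different treatment of the bound. Such questions belong to information-based complexity \cite{Novak,TWW,Werschulz}, and we know of no lower bound of this kind for \eqref{OCP}.

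In this paper we show that the loss cannot be avoided. We allow an algorithm to know $f$ and $y_d$ exactly, to compute without limit, and to evaluate $n$ adaptively chosen linear functionals of $y_b$. For bounds in the unit ball of $W^{r,p}(\Omega)$, $2\le p\le\infty$, and $f,y_d$ in the unit ball of $L^2(\Omega)$, the smallest worst-case $H^1$ error has the exact order
\[
n^{-\sigma/2},\qquad \sigma=\max\Big\{\frac rd-\frac1p,\,0\Big\}
\]
(Theorem \ref{Thm:main}). This is the square root of the optimal error for the uniform approximation of $y_b$. Randomized point sampling gives the same order. Up to logarithms, nothing is gained by passing to the $L^2$-norm, to smooth targets and to interior active sets (Theorem \ref{Thm:L2}).

In particular, under the regularity assumptions of \cite[Theorem 4.1]{GT} the best possible order is $n^{-1/4}$ for $d=2$ and $n^{-1/12}$ for $d=3$, instead of $n^{-1/d}$. The same lower bound holds for a constant $y_b$ if the source $f\in L^2(\Omega)$ has to be sampled (Corollary \ref{Cor:source}). We also prove that, under these regularity assumptions, the method of \cite{GT} attains the optimal order on quasi-uniform meshes (Theorem \ref{Thm:FE}). All our lower bounds concern the worst case over a ball of data, which is what an a priori estimate in terms of norms controls. The unfavourable data depend on $n$ and on the algorithm.

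The argument that hides small bumps from an algorithm is classical \cite{Novak,TWW}. A single perturbation with square root sensitivity would not be enough to apply it, since an adaptive algorithm could test for that perturbation. Our main step is to construct, for each small $\eta$, one problem in which \emph{every} perturbation of the bound with minimum $-\eta$ and support in a given ball moves the optimal state by at least $c\sqrt\eta$, however narrow the perturbation is.

Section 2 contains the reformulation and two stability estimates. The sensitive problems are constructed in Section 3, and the bounds for general algorithms follow in Section 4. Section 5 treats the finite element method.

We write $\|\cdot\|_{m,D}$ for the norm of $H^m(D)$, omit $D$ when $D=\Omega$, and use $\|\cdot\|_\infty$ and $(\cdot,\cdot)$ for the norm of $L^\infty(\Omega)$ and the inner product of $L^2(\Omega)$. Balls are denoted by $B_t(x)$, and $B_t=B_t(0)$. Positive constants $c,C$ may depend on $\Omega$, $\alpha$, the indices of the function spaces and the mesh regularity, but never on $n$, $h$, $\eta$ or the algorithm.

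\section{Reformulation of the boundary control problems}

\subsection{The variational inequality}
Let $\kappa=0$ for \eqref{Dir} and $\kappa=1$ for \eqref{Neu}. We set $L=-\Delta+\kappa$ and
\[
a(v,w)=(\nabla v,\nabla w)+\kappa(v,w),\qquad b(v,w)=\alpha a(v,w)+(v,w),
\]
\[
V^0=\{v\in H^1(\Omega):\ Lv=0\}.
\]
The decomposition $H^1(\Omega)=V^0\oplus H_0^1(\Omega)$ is $a$-orthogonal, and $\cH$ denotes the associated bounded projection onto $V^0$. For $g\in L^2(\Omega)$ and $\psi\in C(\bar\Omega)$ let $w=\cS(g,\psi)$ be the unique solution of
\begin{equation}\label{VI}
w\in V^0,\quad w\le\psi,\qquad b(w,v-w)\ge(g,v-w)\quad\forall v\in V^0,\ v\le\psi .
\end{equation}
Let $y_f$ be the state for $u=0$. Since $\Omega$ is convex, $\|y_f\|_\infty\le C\|y_f\|_2\le C\|f\|_0$. We have $|u|_U^2=a(y-y_f,y-y_f)$, so the optimal state of \eqref{OCP} is (cf. \cite[Section 3]{GT})
\begin{equation}\label{state}
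y=y_f+\cS(y_d-y_f,\,y_b-y_f).
\end{equation}

We choose the origin and radii with $\bar B_{4\rho_1}\subset\Omega\subset B_R$, and put $q=\rho_1/R$ and $\rho_0=q^2\rho_1$. We fix $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$, and write $\zeta_{x,t}=\zeta((\cdot-x)/t)$. With $(\cdot)_i$ denoting the rising factorial, let
\[
j_k(s)=\sum_{i\ge0}\frac{(\kappa s^2/4)^i}{i!\,(k+d/2)_i},\qquad \chi(x)=j_0(|x|).
\]
Then $1\le j_k\le C$ on $[0,R]$, uniformly in $k$. If $H$ is a homogeneous harmonic polynomial of degree $k$, then $L(j_k(|x|)H)=0$. In particular $\chi\in V^0$, $\chi\ge1$ and $\chi(0)=1$, so the admissible set in \eqref{VI} is not empty.

We will use three standard facts about $v\in V^0$. The first is Green's formula
\begin{equation}\label{Green}
(Lz,v)=-\int_\Gamma v\,\dn z\qquad\forall z\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
The second is that the mean of $v$ over $\partial B_s(x)$ equals $j_0(s)v(x)$. We fix a radial function $0\le g_0\in C_c^\infty(B_{\rho_1})$ with $(g_0,\chi)=1$. Then
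\begin{equation}\label{mean}
(g_0*\mu,v)=\int v\,d\mu\qquad\mbox{for every finite measure $\mu$ on $\bar B_{2\rho_1}$}.
\end{equation}
The third follows from Harnack's inequality and the interior gradient estimate. There is $C_H\ge1/\rho_0$ such that
\begin{equation}\label{Harnack}
v\ge0\mbox{ in }B_{\rho_0}\quad\Longrightarrow\quad|v(x)-v(0)|\le C_H|x|\,v(0)\quad\mbox{for }|x|\le\rho_0/2 .
\end{equation}

\subsection{Stability and regularity}
The first lemma is the usual shift argument for problems with a Slater point (cf. \cite{Meyer}).

\begin{Lemma}\label{Lem:stab}
Let $\|g_i\|_0\le A$, $\psi_i\ge-A$ and $w_i=\cS(g_i,\psi_i)$ for $i=1,2$. Then $\|w_i\|_1\le CA$ and
\[
\|w_1-w_2\|_1\le C\|g_1-g_2\|_0+CA^{1/2}\|\psi_1-\psi_2\|_\infty^{1/2}.
\]
\end{Lemma}
\begin{proof}
Testing \eqref{VI} with $-A\chi$ gives the first bound. Let $\eta=\|\psi_1-\psi_2\|_\infty$. We test the two inequalities with $w_2-\eta\chi$ and $w_1-\eta\chi$ and add them to obtain
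\[
b(w_1-w_2,w_1-w_2)\le(g_1-g_2,w_1-w_2)+\eta\big[(g_1+g_2,\chi)-b(w_1+w_2,\chi)\big].
\]
The bracket is at most $CA$.
\end{proof}

The second lemma will show that our examples have uniformly regular states.

\begin{Lemma}\label{Lem:reg}
Let $\mathcal C$ be either $V^0$ or $\{v\in V^0:v\le0\}$. Let $\|g\|_0\le A$, and let $\psi\ge-1/2$ be continuous. The minimizer $w$ of $\frac12b(v,v)-(g,v)$ over $\{v\in\mathcal C:\ v\le\psi\mbox{ on }\bar B_{2\rho_1}\}$ satisfies $\|w\|_2\le C(A)$.
\end{Lemma}
\begin{proof}
The function $-\chi\in\mathcal C$ is a Slater point for the constraint in $C(\bar B_{2\rho_1})$. Hence $\|w\|_1\le C(A)$, and there is a measure $\mu\ge0$ on $\bar B_{2\rho_1}$ with $\int(w-\psi)\,d\mu=0$ and
\[
b(w,v-w)+\int(v-w)\,d\mu\ge(g,v-w)\qquad\forall v\in\mathcal C .
\]
Taking $v=-\chi$ gives $\frac12\mu(\bar B_{2\rho_1})\le\int(\chi+\psi)\,d\mu\le C(A)$. By \eqref{mean}, the function $F=g-g_0*\mu-w$ satisfies $\|F\|_0\le C(A)$ and $\alpha a(w,v-w)\ge(F,v-w)$ for all $v\in\mathcal C$.

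Let $z_F\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $Lz_F=F$, and put $z=\alpha w+z_F$. For $\tilde z=\alpha v+z_0$ with $v\in\mathcal C$ and $z_0\in H_0^1(\Omega)$ we have
\[
a(z,\tilde z-z)=\alpha^2a(w,v-w)+a(z_F,z_0-z_F)\ge(F,\tilde z-z).
\]
These $\tilde z$ form the space $H^1(\Omega)$ in the first case and the cone $\{\tilde z\le0\mbox{ on }\Gamma\}$ in the second. Thus $z$ solves $-\Delta z+z=F+(1-\kappa)z$ with the homogeneous Neumann or Signorini condition. On a convex domain, the $H^2$-norm of the solution of either problem is bounded by a constant times the $L^2$-norm of the right-hand side (\cite[Theorem 3.2.3.1]{Grisvard} and its proof). The claim follows from $\alpha w=z-z_F$.
\end{proof}

\section{Sensitivity with respect to the state bound}

We call $\delta\in C_c(B_\theta)$ an \emph{$\eta$-dip in $B_\theta$} if $\min\delta=-\eta<0$. No condition is imposed on its width or on its positive part.

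\subsection{A general inequality}

\begin{Lemma}\label{Lem:key}
Let $\eta>0$, $0<\gamma\le1$ and $\theta=\gamma/(8C_H)$. Let $0\le\psi_0\in C(\bar\Omega)$ vanish on $\bar B_{\rho_0}$, let $g\in L^2(\Omega)$, and put $\nu(v)=(g,v)-v(0)$ for $v\in V^0$. Assume that some $P\in V^0$ satisfies
\begin{equation}\label{P}
P(0)=1,\qquad\nu(P)\le-\gamma,\qquad-2\eta P\le\psi_0\ \mbox{ in }\Omega .
\end{equation}
Then for every $\eta$-dip $\delta$ in $B_\theta$ the solution $w=\cS(g,\psi_0+\delta)$ satisfies
\begin{equation}\label{key}
\tfrac12\gamma\eta\le2\eta\,|b(w,P)|+|\nu(w)| .
\end{equation}
\end{Lemma}
\begin{proof}
We have $w\le0$ on $\partial B_{\rho_0}$, hence in $B_{\rho_0}$, and $w\le-\eta$ at some point of $B_\theta$. Applying \eqref{Harnack} to $-w$ gives $-w(0)\ge(1-\gamma/8)\eta$.

By \eqref{P} we have $P\ge0$ in $B_{\rho_0}$, so \eqref{Harnack} gives $P\ge1-\gamma/8$ in $B_\theta$. Therefore $v=-(1+\gamma/4)\eta P$ satisfies $v\le-\eta\le\delta$ in $B_\theta$. It also satisfies $v\le\max\{0,-2\eta P\}\le\psi_0$ in $\Omega$. Thus $v$ is admissible in \eqref{VI}, and
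\[
b(w,v)\ge b(w,v-w)\ge v(0)-w(0)+\nu(v)-\nu(w)\ge-\tfrac38\gamma\eta+\gamma\eta-\nu(w).
\]
This implies \eqref{key}.
\end{proof}

In view of \eqref{key}, we look for $\nu$ of size $\eta^{1/2}$ and $P$ of size $\eta^{-1/2}$. We also need $(g,v)\le0$ for all $v\le\psi_0$ in $V^0$, since this means that $\cS(g,\psi_0)=0$.

\subsection{A constant bound}

\begin{Theorem}\label{Thm:bdry}
There are $\theta>0$ and $\eta_0\in(0,1/2]$ such that for each $\eta\in(0,\eta_0]$ one can find $g\in C^\infty(\bar\Omega)$ with $\|g\|_0\le C$ and $\cS(g,0)=0$, for which
\[
\|\cS(g,\delta)\|_1\ge c\sqrt\eta\quad\mbox{and}\quad\|\cS(g,\delta)\|_2\le C\qquad\mbox{for every $\eta$-dip $\delta$ in $B_\theta$}.
\]
\end{Theorem}
\begin{proof}
Let $G\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $LG=g_0$, and put $\omega=-\dn G\ge0$. By \eqref{Green} and \eqref{mean},
\[
v(0)=\int_\Gamma\omega v\qquad\forall v\in V^0 .
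\]
Fix a point $\xi$ in the relative interior of a face of $\Omega$. Near $\xi$ the function $G$ is smooth up to the boundary, and $c\le\omega\le C$ by Hopf's lemma.

Put $t=\eta^{1/d}$, which we may assume small, and take $\xi'$ on the same face with $|\xi'-\xi|=4t$. Define
\[
m=\beta\zeta_{\xi',t}-\zeta_{\xi,t},\qquad g=L\big((1+m)G\big)=g_0+L(mG),
\]
where $\beta$ is determined by $\int_\Gamma m\omega=0$. Then $0<\beta\le C$ and $m\ge-1$. On the half ball $D=\Omega\cap B_{6t}(\xi)$ we have $|G|\le Ct$, and hence $|L(mG)|\le C/t$. Since $m=0$ in $\Omega\setminus D$, it follows that $\|g\|_0\le C(1+t^{d/2-1})\le C$.

By \eqref{Green}, $(g,v)=\int_\Gamma(1+m)\omega v$. This is nonpositive for $v\le0$, so $\cS(g,0)=0$. Let $\bar v$ be the mean of $v$ over $D$. The scaled trace and Poincar\'e inequalities on $D$ give
\[
|\nu(v)|=\Big|\int_\Gamma m\omega\,(v-\bar v)\Big|\le Ct^{(d-1)/2}\,t^{1/2}\|\nabla v\|_{0,D}\le C\sqrt\eta\,\|v\|_1 .
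\]

Now let $P=\cH\zeta_{\xi,t/2}\big/\int_\Gamma\omega\zeta_{\xi,t/2}$. Then $P\ge0$ and $P(0)=1$. Since $m=-1$ on the support of $\zeta_{\xi,t/2}$, we have $\nu(P)=-1$. Moreover
\[
\|P\|_1\le Ct^{d/2-1}\,t^{1-d}=C\eta^{-1/2}.
\]
Lemma \ref{Lem:key} with $\gamma=1$ and $\psi_0=0$ yields $\eta/2\le C\sqrt\eta\,\|\cS(g,\delta)\|_1$.

Finally, by the maximum principle, $v\in V^0$ satisfies $v\le\delta$ in $\Omega$ if and only if $v\le0$ in $\Omega$ and $v\le\delta$ on $\bar B_{2\rho_1}$. The $H^2$ bound thus follows from Lemma \ref{Lem:reg}.
\end{proof}

\subsection{Smooth targets and interior active sets}
In Theorem \ref{Thm:bdry} the constraint is active on $\Gamma$ and the derivatives of $g$ are not bounded uniformly in $\eta$. We now remove both features at the cost of logarithms, and we obtain a bound in the $L^2$-norm.

Let $\Sigma$ be the unit sphere with its normalized measure. The next lemma uses doubly orthogonal harmonic functions in the sense of Bergman. We adjust the radius of a sphere so that a prescribed singular value occurs.

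\begin{Lemma}\label{Lem:svd}
Let $\mathcal A$ be the space of harmonic functions in $L^2(\Omega)$. For each small $\tau>0$ there are $\rho\in[\rho_0,\rho_1]$ and $\phi\in\mathcal A$ such that $Y=\phi(\rho\,\cdot)|_\Sigma$ satisfies
\begin{equation}\label{svd}
\|Y\|_{0,\Sigma}=1,\qquad\|\phi\|_0=\tau^{-1},\qquad|(Y,v(\rho\,\cdot))_\Sigma|\le\tau\|v\|_0\quad\forall v\in\mathcal A .
\end{equation}
\end{Lemma}
\begin{proof}
The operator $E_\rho:\mathcal A\to L^2(\Sigma)$, $v\mapsto v(\rho\,\cdot)$, is compact and depends continuously on $\rho$ in the operator norm. Its singular values $s_1(\rho)\ge s_2(\rho)\ge\dots$ are therefore continuous in $\rho$.

Let $N_m$ be the dimension of the space of harmonic polynomials of degree at most $m$. For such a polynomial, $\|v\|_0\le\|v\|_{0,B_R}\le Cq^{-m}\|E_{\rho_1}v\|_{0,\Sigma}$. The functions $v\in\mathcal A$ without Taylor terms of degree less than $m$ at the origin form a subspace of codimension $N_{m-1}<N_m$. They satisfy
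$\|E_{\rho_0}v\|_{0,\Sigma}\le q^{2m}\|E_{\rho_1}v\|_{0,\Sigma}\le Cq^{2m}\|v\|_0$. The min-max principle gives
\[
s_{N_m}(\rho_1)\ge cq^m,\qquad s_{N_m}(\rho_0)\le Cq^{2m}.
\]
Choose $m$ with $q\tau^{3/4}<q^m\le\tau^{3/4}$. For small $\tau$ we get $s_{N_m}(\rho_0)\le\tau\le s_{N_m}(\rho_1)$, so $s_{N_m}(\rho)=\tau$ for some $\rho$. An eigenfunction $\phi$ of $E_\rho^*E_\rho$ with eigenvalue $\tau^2$ and norm $\tau^{-1}$ satisfies \eqref{svd}.
\end{proof}

To pass from $-\Delta$ to $L$ we use Vekua's operator \cite{Vekua,MHP}, which is the identity if $\kappa=0$:
\[
Tv(x)=v(x)+\int_0^1t^{d/2-1}\sum_{i\ge1}\frac{(\kappa|x|^2/4)^i(1-t)^{i-1}}{i!\,(i-1)!}\,v(tx)\,dt .
\]
Let $D\subset B_R$ be open and convex with $0\in D$. Then $T$ is bounded on $C(\bar D)$ and on $C^1(\bar D)$. Along each ray from the origin, $T-I$ is a Volterra operator with a bounded kernel, so $T$ has a bounded inverse on $C(\bar D)$. All these bounds are independent of $D$. The beta integral shows that $TH=j_k(|x|)H$ for homogeneous harmonic polynomials $H$ of degree $k$. By the Runge approximation theorem \cite{Lax} and expansion in spherical harmonics, the spans of the functions $H$ and $j_k(|x|)H$ are dense, for locally uniform convergence in $D$, among the solutions of $\Delta v=0$ and $Lv=0$, respectively. Hence $T$ is a bijection between these two solution spaces.

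\begin{Theorem}\label{Thm:int}
There is $\eta_0\in(0,1/2]$ with the following property. For each $\eta\in(0,\eta_0]$ there are $g,\psi_0\in C^\infty(\bar\Omega)$, bounded in every $C^k(\bar\Omega)$ independently of $\eta$, with $\psi_0\ge0$ and $\cS(g,\psi_0)=0$. With $\ell=|\log\eta|$ and $\theta=c\ell^{-2}$, the solution $w=\cS(g,\psi_0+\delta)$ satisfies
\[
\|w\|_0\ge c\,\ell^{-7}\sqrt\eta\qquad\mbox{for every $\eta$-dip $\delta$ in $B_\theta$}.
\]
Moreover $\|w\|_2\le C$, and both $\psi_0\ge c$ and $\psi_0-w\ge c$ in $\Omega\setminus B_{2\rho_1}$.
\end{Theorem}
\begin{proof}
Take $\rho,\phi,Y$ from Lemma \ref{Lem:svd} with $\tau=\sqrt\eta=e^{-\ell/2}$, and put $\lambda=1-1/\ell$. By convexity, the set $\lambda\bar\Omega$ has distance at least $4\rho_1/\ell$ from $\Gamma$.

\emph{Step 1: spherical harmonics.} Let $Y=\sum_kY_k$ be the expansion by degrees. Since $\|\phi(2\rho\,\cdot)\|_{0,\Sigma}\le C/\tau$, we have $\|Y_k\|_{0,\Sigma}\le C2^{-k}/\tau\le C2^{-k/2}$ for $k\ge2\ell$. We also have $\sum_k\|Y_k\|_{0,\Sigma}^2=1$ and $\max|Y_k|\le\sqrt{2k+1}\,\|Y_k\|_{0,\Sigma}$. For small $\eta$ it follows that
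\begin{equation}\label{sums}
\sum_k\max|Y_k|\le C\ell,\qquad\sum_k\lambda^{2k}\|Y_k\|_{0,\Sigma}^2\ge\tfrac12\lambda^{4\ell}\ge c .
\end{equation}
Define
\[
\Phi=T[\phi(\lambda\,\cdot)]\in V^0,\qquad Z=\sum_k\frac{\lambda^k}{j_k(\rho)}Y_k .
\]
Interior estimates for $\phi$ give $\|\Phi\|_{C^1(\bar\Omega)}\le C\ell^{1+d/2}/\tau$. For $s\le\rho/\lambda$ and $\vartheta\in\Sigma$ we have $\Phi(s\vartheta)=\sum_kj_k(s)(\lambda s/\rho)^kY_k(\vartheta)$. By \eqref{sums} there is $\Lambda=C\ell$ such that
\begin{equation}\label{Lambda}
|Z|\le\Lambda\mbox{ on }\Sigma,\qquad|\Phi|\le\Lambda\mbox{ on }\bar B_{\rho/\lambda},\qquad(Z,\Phi(\rho\,\cdot))_\Sigma\ge c .
\end{equation}

\emph{Step 2: the data.} Let $\psi_0=0$ on $\bar B_\rho$ and $\psi_0(x)=\exp(-(|x|-\rho)^{-1/2})$ elsewhere. Let $g=g_0*\mu$, where $\mu$ is the measure on $\partial B_\rho$ given by
\[
\int v\,d\mu=\frac1{j_0(\rho)}\big(1-Z/\Lambda,\ v(\rho\,\cdot)\big)_\Sigma .
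\]
This measure is nonnegative and has mass at most $2$. Thus $g$ and $\psi_0$ are uniformly bounded in every $C^k(\bar\Omega)$. By \eqref{mean}, $(g,v)\le0$ whenever $v\in V^0$ is nonpositive on $\partial B_\rho$. Hence $\cS(g,\psi_0)=0$. The mean value property gives
\[
\nu(v)=-\frac{(Z,v(\rho\,\cdot))_\Sigma}{\Lambda j_0(\rho)} .
\]
For $v\in V^0$ the function $\tilde v=T^{-1}v$ is harmonic in $\Omega$. Comparing expansions, we find $(Z,v(\rho\,\cdot))_\Sigma=(Y,\tilde v(\lambda\rho\,\cdot))_\Sigma$. We apply \eqref{svd} to $\tilde v(\lambda\,\cdot)\in\mathcal A$ and obtain
\begin{equation}\label{nu}
|\nu(v)|\le\frac{C\tau}\Lambda\max_{\lambda\bar\Omega}|\tilde v|\le\frac{C\tau}\Lambda\max_{\lambda\bar\Omega}|v|\le C\ell^{d/2-1}\tau\|v\|_0 .
\end{equation}

\emph{Step 3: the comparison function.} Put $P=\chi+(\Phi-\Phi(0)\chi)/(2\Lambda)$. Then $P(0)=1$ and $\|P\|_{C^1(\bar\Omega)}\le C\ell^{3/2}/\tau$. By \eqref{Lambda} and \eqref{nu},
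\[
\nu(P)\le-c\Lambda^{-2}+2|\nu(\chi)|\le-c\Lambda^{-2}+C\ell^{1/2}e^{-\ell/2}.
\]
On $\bar B_{\rho/\lambda}$ we have $P\ge0$ by \eqref{Lambda}. Outside this ball, $|x|-\rho\ge\rho_0/\ell$, so for small $\eta$
\[
2\eta|P|\le C\ell^{3/2}e^{-\ell/2}\le\exp\big(-\sqrt{\ell/\rho_0}\,\big)\le\psi_0 .
\]
Hence \eqref{P} holds with $\gamma=c\ell^{-2}$ if $\eta_0$ is small. We take $\theta$ from Lemma \ref{Lem:key}.

\emph{Step 4: upper bounds for $w$.} Let $\tilde w$ be the minimizer of Lemma \ref{Lem:reg} with $\mathcal C=V^0$ and $\psi=\psi_0+\delta$. Then $\|\tilde w\|_2\le C$. We test its variational inequality with $-\eta\chi$ and use $(g,\tilde w)\le0$. This gives $\|\tilde w\|_1\le C\tau$. By interpolation, $\|\tilde w\|_\infty\le C\|\tilde w\|_{7/4}\le C\tau^{1/4}$. On the other hand, $\psi_0\ge\exp(-\rho_1^{-1/2})$ outside $B_{2\rho_1}$. For small $\eta$ we conclude that $\psi_0-\tilde w\ge c$ there. Thus $\tilde w$ is admissible in all of $\Omega$, and $w=\tilde w$.

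\emph{Step 5: the lower bound.} Since $LP=0$, we have $b(w,P)=\alpha\int_\Gamma w\,\dn P+(w,P)$. We insert this and \eqref{nu} into \eqref{key}, and use the trace inequality $\|w\|_{0,\Gamma}\le C\|w\|_0^{1/2}\|w\|_1^{1/2}$ together with $\|w\|_1\le C\tau$. The result is
\[
c\ell^{-2}\tau^2\le C\ell^{3/2}\tau\big(\|w\|_{0,\Gamma}+\|w\|_0\big)\le C\ell^{3/2}\tau^{3/2}\|w\|_0^{1/2}.
\]
Therefore $\|w\|_0\ge c\ell^{-7}\tau$.
\end{proof}

\section{Optimal convergence orders for general algorithms}

\subsection{Data and algorithms}
Let $r\ge1$ be an integer, $2\le p\le\infty$ and $\sigma=\max\{r/d-1/p,0\}$. We denote by $\cD^{r,p}$ the set of data $(f,y_d,y_b)$ with
\[
\|f\|_0\le1,\qquad\|y_d\|_0\le1,\qquad0<y_b\in C(\bar\Omega),\qquad\|y_b\|_{W^{r,p}(\Omega)}\le1 .
\]
An \emph{algorithm with $n$ samples} knows $\Omega,\alpha,f$ and $y_d$ exactly, and it has access to $y_b$ in one of two ways.
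\begin{itemize}
\item[(D)] It is deterministic and evaluates at most $n$ linear functionals of $y_b$.
\item[(R)] It is randomized and evaluates $y_b$ at no more than $n$ points.
\end{itemize}
Each functional or point may depend on the known data and on the values found before. The output $y_n$ is an arbitrary function of this information and, in case (R), a measurable function of the random seed. The expectation $\mathbb E$ is to be ignored in case (D). Type (D) covers finite element methods of any degree, on fixed or adaptive meshes, which use $n$ nodal values or moments of $y_b$.

The following lemma is the classical argument for uniform approximation \cite{Novak,TWW}, in the form that we need.

\begin{Lemma}\label{Lem:hide}
Let $0<\theta\le\rho_0$ and $t=c_0\theta n^{-1/d}$, where $c_0>0$ is a small constant. Fix an algorithm with $n$ samples, data $(f,y_d,y_b)$, and $\eta,s>0$. There is a smooth $\eta$-dip $\delta$ in $B_\theta$ such that the algorithm has the same output for $y_b$ and $y_b+s\delta$ with probability at least $1/2$, and
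\begin{equation}\label{dipnorm}
\|\delta\|_{W^{i,p}(\Omega)}\le C\eta\,t^{d/p-i},\qquad0\le i\le r .
\end{equation}
\end{Lemma}
\begin{proof}
For small $c_0$ we have $t\le1$, and $B_\theta$ contains $2n$ disjoint balls $B_{2t}(x_j)$. We set $\delta=-\eta\sum_j\beta_j\zeta_{x_j,t}$ with $\max_j\beta_j=1$ and $|\beta|_2\le2$. This is an $\eta$-dip, and \eqref{dipnorm} holds because $|\beta|_p\le|\beta|_2$. It remains to choose $\beta$.

In case (D), consider the functionals used for the input $y_b$. The vectors $\beta\in\mathbb R^{2n}$ for which they all annihilate $\sum_j\beta_j\zeta_{x_j,t}$ form a subspace of dimension at least $n$. The orthogonal projection $\Pi$ onto it has trace at least $n$, so $\Pi_{jj}\ge1/2$ for some $j$. The $j$th column of $\Pi$ has length at most $1$, and we obtain $\beta$ by dividing it by its largest entry. By induction over the steps, the algorithm chooses the same functionals and finds the same values for both inputs.

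In case (R), each run on $y_b$ visits at most $n$ of the $2n$ balls. Some ball is therefore visited with probability at most $1/2$, and we take the corresponding unit vector for $\beta$.
\end{proof}

\subsection{Error bounds in the energy norm}

\begin{Theorem}\label{Thm:main}
Consider \eqref{OCP} with \eqref{Dir} or \eqref{Neu}, and let $n\ge1$.
\begin{enumerate}
\item[(i)] For every algorithm with $n$ samples there are smooth data in $\cD^{r,p}$, with constant $f$ and with an optimal state satisfying $\|y\|_2\le1$, such that
\[
\mathbb E\|y-y_n\|_1\ge c\,n^{-\sigma/2}.
\]
\item[(ii)] There is a deterministic algorithm that evaluates $y_b$ at no more than $n$ fixed points and satisfies $\|y-y_n\|_1\le Cn^{-\sigma/2}$ for all data in $\cD^{r,p}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) For $s>0$ consider the data
\begin{equation}\label{data}
f=s\kappa,\qquad y_d=s(1+g),\qquad y_b=s(1+\psi).
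\end{equation}
Their optimal state is $y=s(1+\cS(g,\psi))$. Indeed, $\cS$ is positively homogeneous. For $\kappa=1$ we have $y_f=s$ in \eqref{state}. For $\kappa=0$ we have $y_f=0$, $1\in V^0$ and $b(1,v)=(1,v)$.

Take $\theta,\eta_0$ from Theorem \ref{Thm:bdry} and $t$ from Lemma \ref{Lem:hide}. Set $\eta=\eta_0t^{d\sigma}\ge cn^{-\sigma}$, and let $g$ be given by Theorem \ref{Thm:bdry}. We apply Lemma \ref{Lem:hide} to the data \eqref{data} with $\psi=0$. The resulting dip satisfies $\|\delta\|_{W^{r,p}(\Omega)}\le C$, where $C$ does not depend on $s$. We can therefore fix $s$ in advance, independently of $n$ and of the algorithm, so that for both $\psi=0$ and $\psi=\delta$ the data belong to $\cD^{r,p}$ and $\|y\|_2\le1$.

The two optimal states differ by $s\cS(g,\delta)$, while the two outputs coincide with probability at least $1/2$. The sum of the two expected errors is thus at least $\frac s2\|\cS(g,\delta)\|_1\ge c\sqrt\eta$. This proves (i).

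(ii) By Lemma \ref{Lem:stab}, $\|y\|_1\le C$ on $\cD^{r,p}$. The output $0$ is therefore sufficient if $\sigma=0$ or if $n$ is below a fixed threshold. Otherwise, let $\tilde y_b$ be the Lagrange interpolant of degree $r$ on a quasi-uniform mesh of size at most $Cn^{-1/d}$ with at most $n$ interpolation points. Then $\|y_b-\tilde y_b\|_\infty\le Cn^{-\sigma}$ (cf. \cite[Section 4.4]{BS}). We return $y_f+\cS(y_d-y_f,\tilde y_b-y_f)$ and apply Lemma \ref{Lem:stab}.
\end{proof}

\begin{Remark}
The rate $n^{-1/d}$, which corresponds to first order convergence, is attainable on $\cD^{r,p}$ if and only if $r-d/p\ge2$. On $\cD^{1,2}$, that is, for bounds in the energy space, the worst-case error does not tend to zero. Since the two states in the proof differ by an element of $V^0$, part (i) also holds for the error of the control in the full norm of $U$.
\end{Remark}

The obstruction does not depend on the bound being variable.

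\begin{Corollary}\label{Cor:source}
Let an algorithm of type {\rm(D)} or {\rm(R)} know $y_d$ and $y_b$ exactly and take $n$ samples of $f$ instead. There are smooth data in $\cD^{2,2}$ with constant $y_b$ such that
\[
\mathbb E\|y-y_n\|_1\ge c\,n^{-(4-d)/(4d)} .
\]
\end{Corollary}
\begin{proof}
We repeat the proof of Theorem \ref{Thm:main}(i) with $r=p=2$. Now $y_b=s$ and $y_d=s(1+g)$ are fixed, and the two sources are $s\kappa$ and $s(\kappa-L\delta)$. The proof of Lemma \ref{Lem:hide} applies because $L$ is linear and local. For the second source $y_f=s(\kappa-\delta)$, so the two optimal states are $s$ and $s(1-\delta+\cS(g+\delta,\delta))$. By \eqref{dipnorm}, $\|\delta\|_1\le C\eta$. By Lemma \ref{Lem:stab}, the distance of the states in $H^1(\Omega)$ is at least $s(c\sqrt\eta-C\eta)$. The claim follows after decreasing $\eta_0$.
\end{proof}

\subsection{A lower bound in the $L^2$-norm}

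\begin{Theorem}\label{Thm:L2}
Consider \eqref{OCP} with \eqref{Dir} or \eqref{Neu}, and let $k\ge0$ and $n\ge2$. For every algorithm with $n$ samples there are smooth data in $\cD^{r,p}$ with constant $f$ such that
\[
\|y_d\|_{C^k(\bar\Omega)}\le1,\qquad\|y\|_2\le1,\qquad y_b-y\ge c\ \mbox{ in }\Omega\setminus B_{2\rho_1},
\]
and
\[
\mathbb E\|y-y_n\|_0\ge c\,n^{-\sigma/2}(\log n)^{-7-r}.
\]
\end{Theorem}
\begin{proof}
Let $\theta_n=c_1(\log n)^{-2}$, $t=c_0\theta_nn^{-1/d}$ and $\eta=\eta_0t^{d\sigma}$, with $\eta_0$ from Theorem \ref{Thm:int}. Then $|\log\eta|\le C(1+|\log c_1|)\log n$. For a small fixed $c_1$, the radius $\theta_n$ therefore does not exceed the radius $\theta$ of Theorem \ref{Thm:int}. We take $g,\psi_0$ from that theorem and argue as for Theorem \ref{Thm:main}(i), with $\psi=\psi_0$ and $\psi=\psi_0+\delta$ in \eqref{data}. The factor $s$ now also depends on $k$. One of the two expected errors is at least $c|\log\eta|^{-7}\sqrt\eta$. Since $d\sigma\le r$, we have $\sqrt\eta\ge cn^{-\sigma/2}(\log n)^{-r}$.
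\end{proof}

\section{Finite element approximations and their optimality}

Let $V_h$ be the space of continuous piecewise linear functions on a quasi-uniform triangulation of size $h$. Let $y_{f,h}$ be the Galerkin approximation of $y_f$, and let $y_{b,h}$ be the Lagrange interpolant or the $L^2$-projection of $y_b$. We put
\[
X_h=\{v_h\in V_h:\ a(v_h,z_h)=0\ \ \forall z_h\in V_h\cap H_0^1(\Omega)\},
\]
and $g_h=y_d-y_{f,h}$, $\psi_h=y_{b,h}-y_{f,h}$. The method of \cite[Sections 4.2 and 4.3]{GT} computes $y_h=y_{f,h}+w_h$, where
\begin{equation}\label{VIh}
w_h\in X_h,\quad w_h\le\psi_h,\qquad b(w_h,v_h-w_h)\ge(g_h,v_h-w_h)\quad\forall v_h\in X_h,\ v_h\le\psi_h .
\end{equation}
Our analysis follows the two-sided testing argument of Falk \cite{Falk}. The difficulty is that $X_h\not\subset V^0$. We deal with it by a majorant in $V^0$ that has a small trace.

\begin{Lemma}\label{Lem:maj}
For $e_h\in X_h$ let $z=\cH e_h-e_h$. Then $\|z\|_0\le Ch\|e_h\|_1$, and there is $Q\in V^0$ with
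\[
|z|\le Q\ \mbox{ in }\Omega,\qquad\|Q\|_0+\|Q\|_{0,\Gamma}\le Ch^{1/2}\|e_h\|_1 .
\]
\end{Lemma}
\begin{proof}
The function $z\in H_0^1(\Omega)$ is $a$-orthogonal to $V_h\cap H_0^1(\Omega)$, and $\|z\|_1\le C\|e_h\|_1$. The first bound follows by the Aubin--Nitsche argument. Thus
\[
\Theta=|z|+h\big(|\nabla\cH e_h|+|\nabla e_h|+|e_h|\big),
\]
extended by zero, satisfies $\|\Theta\|_0\le Ch\|e_h\|_1$. We claim that
\begin{equation}\label{local}
|z(x)|\le Cs^{-d/2}\|\Theta\|_{0,B_{2s}(x)},\qquad s=\max\{\operatorname{dist}(x,\Gamma),h\},\quad x\in\Omega .
\end{equation}
If $s\ge C_0h$ with $C_0$ large, the interior estimate of Schatz and Wahlbin \cite{SW} on $D=B_{s/2}(x)$ states that
\[
|z(x)|\le C\log(s/h)\inf_{v_h\in V_h}\|\cH e_h-v_h\|_{L^\infty(D)}+Cs^{-d/2}\|z\|_{0,D}.
\]
By interpolation and interior regularity, the infimum is at most $Ch^2s^{-1-d/2}\|\nabla\cH e_h\|_{0,B_s(x)}$. This gives \eqref{local}, because $(h/s)\log(s/h)\le1$. If $s<C_0h$, we use that $Lz=\operatorname{div}\nabla e_h-\kappa e_h$ in $\Omega$ and $z=0$ on $\Gamma$. Local boundedness up to the boundary \cite[Theorem 8.25]{GTr} gives, with $D=\Omega\cap B_h(x)$,
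\[
|z(x)|\le Ch^{-d/2}\|z\|_{0,D}+Ch\|e_h\|_{W^{1,\infty}(D)} .
\]
An inverse estimate then yields \eqref{local}.

For the radii $t=2^jh\le2\operatorname{diam}\Omega$, $j\ge0$, define the nonnegative Lipschitz functions
\[
m_t(\xi)=t^{-d/2}\|\zeta_{\xi,7t}\Theta\|_0 .
\]
By Fubini's theorem, $\|m_t\|_{0,\Gamma}\le Ct^{-1/2}\|\Theta\|_0$. Given $x\in\Omega$, choose the radius with $s\le t<2s$. By convexity there is a point $x^*$ with $|x-x^*|\le2t$ and $B_t(x^*)\cap\Omega=\emptyset$. For $\xi\in B_{3t}(x^*)$ we have $B_{2s}(x)\subset B_{7t}(\xi)$, so \eqref{local} gives $m_t(\xi)\ge c|z(x)|$.

For a large constant $K$, the barrier $\varphi=\exp(-K|\cdot-x^*|^2/t^2)-e^{-9K}$ satisfies $L\varphi\le0$ and $\varphi\le1$ in $\Omega\cap B_{3t}(x^*)$, and it vanishes on $\partial B_{3t}(x^*)$. Since $\cH m_t\ge0$, the comparison principle gives $\cH m_t\ge c|z(x)|\varphi$ in this set. As $\varphi(x)\ge e^{-4K}-e^{-9K}$, we obtain $\cH m_t(x)\ge c|z(x)|$.

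Hence $Q=C\sum_t\cH m_t$ dominates $|z|$, and summing the geometric series gives $\|Q\|_{0,\Gamma}\le Ch^{-1/2}\|\Theta\|_0$. Finally, $\|Q\|_0\le C\|Q\|_{0,\Gamma}$ by \eqref{Green} and duality.
\end{proof}

\begin{Theorem}\label{Thm:FE}
Assume that $f,y_d\in L^2(\Omega)$ and that $y_b$ and the optimal state $y$ belong to $H^2(\Omega)$. There is $h_0>0$, independent of the data, such that for $h\le h_0$
\begin{equation}\label{FE}
\|y-y_h\|_1\le Ch^{1-d/4}\big(\|y\|_2+\|y_b\|_2+\|y_d\|_0+\|f\|_0\big).
\end{equation}
Moreover, with suprema taken over the data in $\cD^{2,2}$ for which $\|y\|_2\le1$,
\[
\sup\|y-y_h\|_1\ge ch^{1-d/4},\qquad\sup\|y-y_h\|_0\ge ch^{1-d/4}|\log h|^{-9}.
\]
\end{Theorem}
\begin{proof}
By homogeneity we may assume that the sum of norms in \eqref{FE} is $1$. Put $w=y-y_f$, $g=y_d-y_f$, $\psi=y_b-y_f$ and $\epsilon=h^{2-d/2}$. Let $R_h:H^1(\Omega)\to V_h$ be defined by $a(v-R_hv,v_h)=0$ for all $v_h\in V_h$ and $(v-R_hv,1)=0$. This operator maps $V^0$ into $X_h$. The standard $L^2$ error estimates on convex domains, combined with inverse estimates, give
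\[
\|w-R_hw\|_0+\|g-g_h\|_0\le Ch^2,\qquad\|w-R_hw\|_\infty+\|\chi-R_h\chi\|_\infty+\|\psi-\psi_h\|_\infty\le C\epsilon .
\]
For small $h$ we have $R_h\chi\ge1/2$. Then $-CR_h\chi$ is admissible in \eqref{VIh}, so $w_h$ exists and $\|w_h\|_1\le C$.

Let $e_h=R_hw-w_h\in X_h$, and define
\[
\cR(v)=b(w,v)-(g,v),\qquad\cR_h(v)=b(w_h,v)-(g_h,v).
\]
Then
\begin{equation}\label{split}
b(e_h,e_h)=(R_hw-w+g-g_h,e_h)+\cR(e_h)-\cR_h(e_h).
\end{equation}
The function $R_hw-C\epsilon R_h\chi$ is admissible in \eqref{VIh}. Testing with it gives $-\cR_h(e_h)\le C\epsilon$.

With $z$ and $Q$ from Lemma \ref{Lem:maj} we have
\[
w-\cH e_h-Q\le w-e_h=(w-R_hw)+w_h\le\psi+C\epsilon .
\]
Thus $w-\cH e_h-Q-C\epsilon\chi$ is admissible in \eqref{VI}, and $\cR(\cH e_h)\le|\cR(Q)|+C\epsilon$. Since $w\in V^0\cap H^2(\Omega)$ and $z\in H_0^1(\Omega)$,
\[
\cR(Q)=\alpha\int_\Gamma Q\,\dn w+(w-g,Q),\qquad\cR(z)=(w-g,z).
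\]
Lemma \ref{Lem:maj} now gives $\cR(e_h)=\cR(\cH e_h)-\cR(z)\le Ch^{1/2}\|e_h\|_1+C\epsilon$. Inserting these bounds into \eqref{split}, we find
\[
\|e_h\|_1\le C(h^{1/2}+\epsilon^{1/2})\le Ch^{1-d/4}.
\]
Together with $\|w-R_hw\|_1+\|y_f-y_{f,h}\|_1\le Ch$, this proves \eqref{FE}.

The method is an algorithm of type (D) with $n=\dim V_h\le Ch^{-d}$ samples. The lower bounds therefore follow from Theorems \ref{Thm:main} and \ref{Thm:L2} with $r=p=2$.
\end{proof}

\section{Concluding remarks}
Energy regularization turns both distributed and boundary control problems into second order variational inequalities, but the two have different complexities. On convex polygons and polyhedra, the optimal worst-case error for boundary control on $\cD^{r,p}$ is the square root of the error of uniform approximation of the bound. Under the regularity assumptions of \cite[Theorem 4.1]{GT}, no algorithm of type (D) or (R) is of first order, and none has a better worst-case order than the linear elements of \cite{GT}. This is consistent with the experiments in \cite{GT}, whose constant bounds are represented exactly, and it does not exclude faster convergence for an individual problem. We have not determined the exact power of the logarithm in Theorem \ref{Thm:L2}, and our lower bounds do not cover randomized algorithms that use general linear functionals.

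\end{document}
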